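# Linearizing Separable Analytic Convex Costs without Increasing the Circuit Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a separable convex function over a polyhedron with real constraint matrix $A$ and bounded variables. Each cost is assumed to consist of at most $s$ analytic pieces, on each of which its second derivative is under control. We show that the problem is approximated to within $\epsilon$ by a single linear program that has exactly the circuit imbalance of $A$. Its size per original variable is $s$ times a polynomial in $\log(ns\omega/\epsilon)$, where $n$ is the number of variables and $\omega$ bounds the range of each cost. Hence the Stewart–Todd condition number grows only by a factor proportional to the size. A network flow problem with such costs likewise becomes one ordinary minimum-cost flow problem. Nonlinear constraints behave differently: we prove the conjecture of Bondar and Vavasis that a system whose coordinate projection is $\epsilon$-close to the disk has circuit imbalance $\Omega(\epsilon^{-1/2})$ under every column scaling.

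**Key words:** polyhedron, condition number, circuit imbalance, polyhedral approximation, network flow.

## 1 Introduction

Consider the problem

$$(CP)\qquad \text{minimize}\quad \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad A\mathbf{x}=\mathbf{b},\ \ \mathbf{l}\le\mathbf{x}\le\mathbf{u},$$

where $A\in\mathbb{R}^{m\times n}$ has rank $m<n$, the bounds satisfy $\mathbf{0}\le\mathbf{l}<\mathbf{u}$, and each $f_i$ is continuous and convex.

For linear problems much depends on $A$ alone. Vavasis and Ye bounded the complexity of homogeneous feasibility [15], and then of linear programming [16], by the condition number $\bar\chi(A)$ of Stewart [13] and Todd [14]. We work with an equivalent quantity. An *elementary vector* of $A$ is a nonzero vector in its nullspace with inclusion-minimal support. The *circuit imbalance* $\kappa(A)$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector. In the Euclidean norm,

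$$\kappa(A)\le\bar\chi(A)\le 2n\,\kappa(A)\tag{1}$$

(see [7, Theorem 2.8]), and $\kappa(A)=1$ when $A$ is totally unimodular. The right-hand side and the costs may be arbitrary real numbers without affecting either quantity. This suggests the following question:

$$(Q)\qquad\text{Can the curvature of the } f_i \text{ be stored in the right-hand side and costs of a small LP?}$$

The standard linearizations each give up something. Piecewise linear interpolation preserves $\kappa$, but needs on the order of $\epsilon^{-1/2}$ variables per cost for accuracy $\epsilon$. Hochbaum and Shanthikumar [10] avoid this by solving a sequence of linear programs, each built from the solution of the previous one. The construction of Ben-Tal and Nemirovski [3] has logarithmic size, but Bondar and Vavasis [4] showed that its circuit imbalance is exponential in its size. For the parabola there is a self-similar construction of logarithmic size [1, 17], akin to the networks of Zadeh [18] and Carstensen [5]. We know of no well-conditioned counterpart for costs such as $x\log x$ or $e^x$.

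We answer (Q) affirmatively for the following costs. Call $f$ *regular* on a closed interval $J$ with midpoint $x_0$ if $f''$ extends holomorphically to a neighborhood of the disk $|z-x_0|\le |J|$, and on that disk

$$|f''(z)-f''(x_0)|\le f''(x_0)/2.\tag{2}$$

Affine functions are regular. A continuous convex function on a compact interval has *type* $(s,\omega)$ if the interval is a union of $s$ intervals on each of which the restriction of $f$ is regular, and $\max f-\min f\le\omega$.

An analytic function with $f''>0$ has a finite type. Geometric subdivision gives $s=O(\log(1/\delta))$ for $-\log x$ on $[\delta,1]$. It gives $s=O(\log(1/\epsilon))$ for $x\log x$, $x^p$ with fixed $p>1$, and $-\sqrt{1-x^2}$ on $[0,1]$, once these are replaced by a chord near the singular endpoint, with error $\epsilon$.

Our main result (Theorem 2) turns (CP), for costs of type $(s,\omega)$, into one linear program with $ns\log^{O(1)}(2+ns\omega/\epsilon)$ variables and circuit imbalance $\kappa(A)$. For network flow problems the linear program can be taken to be a minimum-cost flow problem (Theorem 3). Theorem 4 shows that nonlinear constraints cannot be treated in the same way.

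The method is to expand the cost in splines and let the linear program compute the spline coefficients for itself. Simulating circuits by flow problems with geometrically decreasing weights is an old idea [8, 9]. Circuits have also been used recently to represent functions as *differences* of two linear programs [19]. In a single linear program nothing can be subtracted, and each gate adds a cost that is larger than the quantity being computed. We arrange that this cost is a known piecewise quadratic, independent of the truth values, so that it can be absorbed in the curvature of $f$.

## 2 Modules

A *binomial* is an expression $\pm z+c$ or $\pm z\pm z'+c$, where $z,z'$ are distinct variables and $c\in\mathbb{R}$. We write $e^+=\max(e,0)$.

A *quadratic module* consists of an input variable $x$, some internal variables, constraints $e\le0$ with $e$ a binomial, and an objective. The constraints include finite upper and lower bounds on every variable. The objective is an affine function plus a nonnegative combination of terms $(e^+)^2$, with $e$ a binomial. Terms $e^2=(e^+)^2+((-e)^+)^2$ are therefore allowed. The module is *linear* if its objective is affine. Its *size* is the total number of variables, constraints and terms.

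The *value* of a module is the minimum of the objective as a function of $x$. It is convex and lower semicontinuous on a compact interval, and hence continuous there. Values can be added, multiplied by positive numbers, and composed with $x\mapsto\lambda x+c$ for $\lambda>0$. For the last operation, translate the input and rescale all variables. Since the problems are convex, every local minimizer is global.

**Lemma 1** *Suppose a quadratic module has size $S$, and the weights of its square terms and the absolute values of their binomials are at most $W$. Then there is a linear module of size $O(S\log(2+SW/\epsilon))$ whose value has the same domain and differs by at most $\epsilon$.*

PROOF. Consider a term $(e^+)^2$, and write $e=u-v+c$, where $u,v$ are signed variables or zero. Put $c_k=2^{-k}W$. Introduce variables $u_k,v_k$ for $0\le k\le K$, write $\Delta_k=u_k-v_k$, and impose

$$v_0=v,\quad u_0\ge u+c,\quad 0\le \Delta_0\le W,$$

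$$u_k\le\min(u_{k-1},v_{k-1}+c_k),\quad v_k\ge\max(v_{k-1},u_{k-1}-c_k),\quad \Delta_k\ge0.$$

Then $\Delta_0$ ranges over $[e^+,W]$, and $\Delta_k$ ranges over $[0,\min(\Delta_{k-1},2c_k-\Delta_{k-1})]$. Consequently,

$$\Delta_{k-1}(c_{k-1}-\Delta_{k-1})\ \ge\ \Delta_k(2c_k-\Delta_k)=c_k\Delta_k+\Delta_k(c_k-\Delta_k),$$

with equality when $\Delta_k$ is as large as possible. Summing over $k$ gives

$$W\Delta_0-\sum_{k=1}^K c_k\Delta_k\ \ge\ \Delta_0^2+\Delta_K(c_K-\Delta_K),$$

and equality is attainable. The minimum of the left side thus lies between $(e^+)^2$ and $(e^+)^2+c_K^2/4$. Replace each square term in this way, with $K=O(\log(2+SW/\epsilon))$. ∎

**Lemma 2** *The value of a linear module of size $S$ can be written in each of the forms*

$$w_0+\min\{\mathbf{w}^T\mathbf{p}:\ p_u-p_v\le c_{uv}\ \text{ for all arcs } (u,v),\ \ p_{s_0}-p_{t_0}=x\},\tag{3}$$

$$\gamma_0+\min\{\boldsymbol{\gamma}^T\mathbf{y}:\ \mathbf{a}x+T\mathbf{y}=\boldsymbol{\beta},\ \mathbf{y}\ge\mathbf{0}\}.\tag{4}$$

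*In (3) the digraph has $O(S)$ nodes and arcs, and the entries of $\mathbf{w}$ sum to zero. In (4) the matrix $(\mathbf{a},T)$ is totally unimodular with $O(S)$ columns, and $T$ has full row rank.*

PROOF. Create a node for each signed variable $\lambda=\pm z$, and substitute $z=p_z-p_{-z}$. Replace a constraint $\lambda\le c$ by $p_\lambda-p_{-\lambda}\le c$. Replace $\lambda+\mu\le c$ by

$$p_\lambda-p_{-\mu}\le c/2,\qquad p_\mu-p_{-\lambda}\le c/2.$$

The sum of these two inequalities is the original one. Conversely, a feasible point of the module gives the feasible potential $p_\lambda=\lambda/2$. This proves (3).

Let $\mathbf{y}$ be the vector of slacks in (3). Add an arc $(s_0,t_0)$ with potential difference $x$, and choose a spanning forest containing it. A pair $(x,\mathbf{y})$ comes from a potential exactly when the differences sum to zero around every fundamental cycle. The matrix of these equations is totally unimodular, and the non-forest columns give $T$ full row rank. Finally, each $z$ is a constant minus the slack of its upper bound, so the objective is affine in $\mathbf{y}$. ∎

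## 3 Switching a spline with a Boolean formula

A *formula* is a binary tree of AND gates, with negations allowed anywhere. The first lemma evaluates a formula at a cost that depends on the truth values only through the output. The letter $C$ denotes absolute constants.

**Lemma 3** *Let $\varphi$ be a formula of depth $D$ in $j$ variables. There is a system of $O(2^D)$ variables, binomial constraints and square terms, with parameters $r,a,d_0,\ldots,d_{j-1}$, whose minimum $\Phi(r,a,\mathbf{d})$ has the following properties.*

1. *If $r,a\ge0$, then $\Phi\ge\sum_\ell\gamma_\ell d_\ell^2$, with equality when $r=a=0$.*
2. *If $r>0$, $0\le a\le0.9r$, and $|d_\ell|\ge r$ for all $\ell$, then*
$$\Phi=c_1r^2+(c_2+\varphi)\,a^2+\sum_\ell\gamma_\ell d_\ell^2,$$
*where $\varphi\in\{0,1\}$ is evaluated at the truth values of $d_\ell>0$.*

*Here $c_1,c_2,\gamma_\ell$ are nonnegative constants. Their sum, and all the weights, are at most $C^{D+1}$.*

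PROOF. A *node* $g$ of weight $w$ with operands $p,q$ is a variable with constraints $g\le p$, $g\le q$ and cost $w(r-g)^2$. Its *intended value* $g^*$ is the minimum of the intended values of its operands. Each subformula will have a *signal*, a signed node whose intended value under the hypotheses of part 2 is $a$ for true and $-a$ for false. Negation changes the sign of the signal. We use three kinds of blocks, and compute their intended costs under those hypotheses.

For a gate at depth $k$ with incoming signals $p,q$, put $w=100^{k+1}$. Create four nodes of weight $w$, with operands $\pm p,\pm q$, and add the term $2w(r-a)^2$. The signal is the node with operands $p,q$. Exactly one of the four nodes has intended value $a$, and the others have $-a$. The intended cost is

$$3w(r-a)^2+3w(r+a)^2=6w(r^2+a^2).$$

For a leaf at depth $k$ labeled $\ell$, put $w=100^{k+2}$ and $d=d_\ell$. Create two nodes $y_\pm$ of weight $w$, with operands $\pm d$ and $a$. Add the terms

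$$w(r+a)^2+w((d-r)^+)^2+w((-d-r)^+)^2.$$

The two intended values are $a$ and $-|d|$, so the intended cost is

$$w\left[(r-a)^2+(r+|d|)^2+(r+a)^2+(|d|-r)^2\right]=w(4r^2+2a^2+2d^2).$$

For the same leaf, create a second block of two nodes of weight $w'=100^{k+1}$, with operands $-y_\pm$ and $a$. Their intended values are $a$ and $-a$ in some order, at cost $2w'(r^2+a^2)$. The node with operands $-y_-$ and $a$ is the signal of the leaf.

Finally, if $o$ is the signal of the whole formula, add the term $(a+o)^2/4$. Its intended cost is $\varphi a^2$. The total intended cost has the form stated in part 2, with $\gamma_\ell$ the sum of $2w$ over the first blocks of the leaves labeled $\ell$.

We show that the intended point is optimal. At any feasible point let $\sigma_g\ge0$ be the minimum of the operands of $g$, less $g$. Write $f\prec g$ if $g$ depends on the node $f$ through a chain of operands. By induction,

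$$|g-g^*|\le\sigma_g+\sum_{f\prec g}\sigma_f,\qquad g-g^*\le-\sigma_g+\sum_{f\prec g}\sigma_f.$$

By convexity, the cost exceeds the intended cost by at least

$$-\sum_g2w_g(r-g^*)(g-g^*)-r\,|o-o^*|.$$

Every node has $r-g^*\ge r/10$. Every node that depends on another has $r-g^*\le2r$. Also $\sum_{g\succ f}w_g\le4w_f/99$. The excess is therefore at least

$$\sum_f r\left(\frac{w_f}{5}-\frac{16w_f}{99}-1\right)\sigma_f\ \ge\ 0,$$

since $w_f\ge100$. This proves part 2.

For part 1, one of $y_\pm$ is at most $-|d|$. The first block of a leaf thus costs at least

$$w(r+|d|)^2+w((|d|-r)^+)^2\ge2wd^2.$$

When $r=a=0$, take $y_\pm=\min(\pm d,0)$ and set all other nodes to zero. This gives equality. ∎

Let $h=2^{-j}$ with $j\ge1$, and divide $[0,1]$ into *cells* of length $h$. Put $t_{-1}=x$, and for $0\le\ell\le j$ put

$$t_\ell=\min(t_{\ell-1},2^{-\ell}-t_{\ell-1}),\qquad d_\ell=t_{\ell-1}-2^{-\ell-1}.$$

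Then $t_\ell$ is the distance from $x$ to $2^{-\ell}\mathbb{Z}$, and $|d_\ell|$ is its distance to the odd multiples of $2^{-\ell-1}$. Thus

$$|d_\ell|\ge t_j\quad(\ell<j),\qquad |d_j|=h/2-t_j.\tag{5}$$

The signs of $d_0,\ldots,d_{j-1}$ form the Gray code of the cell: the $(\ell+1)$st binary digit of $x$ is the parity of the number of positive terms among $d_0,\ldots,d_\ell$.

For $0\le t\le h/2$ define

$$B(t)=((t-h/8)^+)^2-3((t-3h/8)^+)^2.$$

On each cell, $B(t_j)$ is a multiple of the quadratic B-spline with knot spacing $h/4$ centered in that cell. Since $B'(0)=B'(h/2)=0$ and $|B''|\le4$,

$$|B'(t)|\le4\min(t,h/2-t).\tag{6}$$

**Lemma 4** *Let $\varphi(x)\in\{0,1\}$ be computed from the Gray code of the cell of $x$ by a formula of depth $D$. For either choice of sign there is an $M\le C^{D+1}$ such that*

$$Mx^2\pm\varphi(x)B(t_j),\qquad0\le x\le1,$$

*is the value of a quadratic module of size $O(j+2^D)$, with weights at most $C^{D+1}$ and variables in $[-2,2]$.*

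PROOF. Put $\tau_{-1}=x$, and introduce $\tau_0,\ldots,\tau_j$ with

$$0\le\tau_\ell\le\min(\tau_{\ell-1},2^{-\ell}-\tau_{\ell-1}).$$

In this proof $d_\ell$ stands for $\tau_{\ell-1}-2^{-\ell-1}$. Write

$$\pm B(\tau)=\sum_{i=1}^2\lambda_i((\tau-\theta_i)^+)^2,\qquad\theta_1=h/8,\quad\theta_2=3h/8.$$

For each $i$ attach the system of Lemma 3, with its cost multiplied by $|\lambda_i|$. Use the formula $\varphi$ if $\lambda_i>0$, and its negation otherwise. The parameters $r,a$ of this copy become variables, subject to

$$r\ge(\tau_j-\theta_i/2)^+,\qquad a\ge(\tau_j-\theta_i)^+.\tag{7}$$

Suppose that $|d_\ell|>\tau_j-h/16$ for all $\ell<j$. We claim that equality in (7) is optimal. If $\tau_j\le\theta_i/2$, this follows from part 1 of Lemma 3. Otherwise equality gives $a\le6r/7$ and $0<r<|d_\ell|$ for $\ell<j$. Part 2 then applies at all nearby feasible $(r,a)$, where $\Phi$ is nondecreasing in both variables. Convexity proves the claim.

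Under this supposition the two copies together have minimum cost

$$R(\tau_j)+\sum_{\ell<j}\Gamma_\ell d_\ell^2\ \pm\ \varphi\,B(\tau_j).\tag{8}$$

Here $R$ is a fixed nonnegative combination of four terms $((\tau-c)^+)^2$, and $\Gamma_\ell\ge0$. All these coefficients sum to at most some $W\le C^{D+1}$.

Now let $q_\ell(\tau)=\tau(2^{-\ell}-\tau)$ and $P_\ell=q_\ell(\tau_{\ell-1})-q_\ell(\tau_\ell)$. Put $\Gamma_j=0$, $K_j=W+5$, $K_\ell=K_{\ell+1}+\Gamma_{\ell+1}$ for $\ell<j$, and $M=2W+5$. Add to the objective

$$Mx^2+\sum_{\ell=0}^jK_\ell P_\ell-R(\tau_j)-\sum_{\ell<j}\Gamma_\ell d_\ell^2.\tag{9}$$

This expression has the form allowed in a module. Indeed, the coefficient of $x^2$ is $M-K_0-\Gamma_0\ge0$, and the coefficient of $\tau_\ell^2$ vanishes for $0\le\ell<j$. The remaining nonlinear part is $K_j\tau_j^2-R(\tau_j)$. It is allowed because $K_j\ge W$, and $\tau^2-((\tau-c)^+)^2$ equals $((c-\tau)^+)^2$ plus an affine function.

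Fix an $x$ that is not a multiple of $h/2$, and put $\mu=\min(t_j,h/2-t_j)>0$. Consider a feasible $\boldsymbol\tau$ close to $\mathbf{t}$. By (5), formula (8) applies with $\varphi=\varphi(x)$, and $|d_\ell|\ge\mu/2$ for all $\ell\le j$. The sum of (8) and (9) is

$$Mx^2+\sum_\ell K_\ell P_\ell\pm\varphi(x)B(\tau_j).$$

Let $\sigma_\ell=\min(\tau_{\ell-1},2^{-\ell}-\tau_{\ell-1})-\tau_\ell\ge0$. Then

$$P_\ell=\sigma_\ell(2|d_\ell|+\sigma_\ell)\ge\mu\sigma_\ell,\qquad|\tau_j-t_j|\le\sum_\ell\sigma_\ell.$$

By (6), $|B(\tau_j)-B(t_j)|\le5\mu\sum_\ell\sigma_\ell$ when $\boldsymbol\tau$ is close enough to $\mathbf{t}$. As every $K_\ell\ge5$, the point $\boldsymbol\tau=\mathbf{t}$ is a local, and hence global, minimizer. All variables lie in $[-1,1]$ at this minimizer, so the bounds may be imposed. This proves the formula for such $x$, and continuity gives it for the rest. ∎

## 4 A module for analytic costs

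We use the theorem of Beame, Cook and Hoover [2] that the product of $k$ integers of $k$ bits each is computed by Boolean circuits of fan-in two and depth $O(\log k)$. The same depth suffices for their sum, by carry-save addition. Therefore, if an integer polynomial has degree and coefficient lengths $L^{O(1)}$, each bit of its value at an $L$-bit integer is given by a formula of depth $O(\log L)$.

**Lemma 5** *There are absolute constants $C_0$ and $L_0$ with the following property. Let $L\ge L_0$ be an integer and $\eta=L^{-C_0}$. Let $g$ be a polynomial of degree at most $L+2$, with coefficients in $[-1,1]$ and $|g''|\le\eta$ on $[-1/2,3/2]$. Then $x^2+g(x)$ is within $2^{1-L}$ on $[0,1]$ of the value of a linear module of size $L^{O(1)}$.*

PROOF. Until $C_0$ is chosen we use only $2^{-L}\le\eta\le1/5$.

Let $\mathcal{N}$ be the quadratic B-spline with knots $0,1,2,3$. Its integer translates are nonnegative and sum to one, and

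$$4\mathcal{N}(u)=\mathcal{N}(2u)+3\mathcal{N}(2u-1)+3\mathcal{N}(2u-2)+\mathcal{N}(2u-3).\tag{10}$$

On $[0,1]$ define

$$S_\ell(x)=\sum_{k=-2}^{2^\ell-1}g\big((k+3/2)2^{-\ell}\big)\,\mathcal{N}(2^\ell x-k).$$

This approximation reproduces affine functions, so Taylor's formula gives $|S_L-g|\le2\eta4^{-L}$. The function $S_0$ is a quadratic with $|S_0''|\le\eta$.

Fix $1\le\ell\le L$, and put $\delta=2^{-\ell}$ and $\xi=(k+3/2)\delta$. By (10), $S_\ell-S_{\ell-1}=\sum_kc_k\mathcal{N}(2^\ell x-k)$, where

$$c_k=g(\xi)-\tfrac34g(\xi\mp\delta/2)-\tfrac14g(\xi\pm3\delta/2),$$

with the upper signs for even $k$. Taylor's formula gives $|c_k|\le\frac38\eta\delta^2$.

Fix a residue $\rho\in\{0,1,2,3\}$, and write $k=4i+\rho-4$. Put $x'=x+(9/2-\rho)\delta$, which lies in $[0,4]$. Divide $[0,4]$ into $2^\ell$ cells of length $h=4\delta$. Then $2\delta^2\mathcal{N}(2^\ell x-k)$ is exactly the spline $B$ on the cell with index $i$. The terms in this residue class therefore sum to

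$$\tfrac12\eta\,p(i)\,B,\qquad p(i)=c_{4i+\rho-4}/(\eta\delta^2),$$

where $i$ is the index of the cell containing $x'$.

The function $p$ is a polynomial of degree at most $L+2$, with coefficients at most $2^{O(L)}$ in absolute value. Round them to multiples of $2^{-L^3}$. For large $L$ this changes $p(i)$ by at most $2^{-L}$. Let $\varphi_0(i),\ldots,\varphi_L(i)$ be the binary digits, of weights $1,\ldots,2^{-L}$, of one plus the rounded value. For every $i$ whose spline does not vanish on $0\le x\le1$ we have $|p(i)|\le3/8$, and so

$$\Big|\,p(i)+1-\sum_{\nu=0}^L2^{-\nu}\varphi_\nu(i)\Big|\le2^{1-L}.$$

The bits of $i$ are parities of its Gray code. By [2], each $\varphi_\nu$ is thus a formula of depth $O(\log L)$ in the Gray code.

Apply Lemma 4, rescaled to $[0,4]$, to each $+\varphi_\nu B$ and to $-B$. Each module has size $L^{O(1)}$ and $M\le L^{C_1}$, where $C_1$ is an absolute constant that does not depend on $\eta$. Multiply these modules by $\eta2^{-\nu}/2$ and $\eta/2$ respectively, and sum over $\nu$, $\rho$ and $\ell$. Up to an affine function and an error of at most $3\eta2^{-L}$, the resulting value is

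$$S_L-S_0+M'x^2,\qquad M'\le6\eta L^{C_1+1}.$$

Take $C_0=C_1+2$. For large $L$ the quadratic $(1-M')x^2+S_0$ is convex, so we may add it to the objective. After correcting the affine part, the value is within $3\eta2^{-L}+2\eta4^{-L}\le2^{-L}$ of $x^2+g$. Lemma 1 with $\epsilon=2^{-L}$ completes the proof. ∎

**Theorem 1** *Let $f$ have type $(s,\omega)$ and let $\epsilon>0$. There is a linear module of size $O(s\log^C(2+s\omega/\epsilon))$ whose value has the same domain as $f$ and differs from $f$ by at most $\epsilon$.*

PROOF. Let $L$ and $\eta$ be as in Lemma 5. Divide each regular interval into $q=\lceil24/\eta\rceil$ equal parts; we may take the regular intervals to have disjoint interiors. On a part $[x_1,x_1+h]$, let $F$ be $f$ minus its right tangent at $x_1$. If $F\ne0$, then

$$F(x_1+hu)=\lambda\,(u^2+G(u)),\qquad\lambda=f''(x_1)h^2/2,\tag{11}$$

with $G(0)=G'(0)=G''(0)=0$. By (2), $G''$ is holomorphic and $|G''|\le4$ for $|u|\le q/2$. Its $k$th Taylor coefficient is therefore at most $4(2/q)^k$ in absolute value. The Taylor polynomial $g$ of $G$ of degree $L+2$ has coefficients in $[-1,1]$, satisfies $|g''|\le24/q\le\eta$ for $|u|\le3/2$, and is within $2^{-L}$ of $G$ on $[0,1]$. Lemma 5 gives a module for $F$ with error at most $3\lambda2^{-L}$.

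Moreover $\lambda\le12\omega$. Indeed, $f''\ge f''(x_1)/3$ on the part, so the second difference of $f$ with step $h/2$ lies between $\lambda/6$ and $2\omega$.

Let $\bar F$ extend $F$ by its tangents at the two endpoints. Then

$$\bar F(x)=\min\{F(y)+F'(x_1+h)(y'-y):\ x_1\le y\le x_1+h,\ y'\ge y,\ y'\ge x\}.$$

So $\bar F$ has a module on the domain of $f$, with the same error. The function $f$ is the sum of these $\bar F$, an affine function, and nonnegative multiples of $(x-c)^+$ at the at most $s-1$ breakpoints. The total error is at most $36sq\omega2^{-L}$. This is at most $\epsilon$ for some $L=O(\log(2+s\omega/\epsilon))$. ∎

## 5 Relation to the condition number

We can now answer (Q).

**Theorem 2** *Suppose each $f_i$ in (CP) has type $(s,\omega)$ on $[l_i,u_i]$, and let $\epsilon>0$. There are a vector $\boldsymbol\beta$, an affine function $c(\mathbf{y})$, and a matrix $\hat A$ of full row rank with*

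$$N=O\big(ns\log^C(2+ns\omega/\epsilon)\big)$$

*columns, none depending on $\mathbf{b}$, such that the following hold.*

1. *For every $\mathbf{b}$, the polyhedron $\mathcal{Q}=\{(\mathbf{x},\mathbf{y})\ge\mathbf{0}:\hat A(\mathbf{x},\mathbf{y})=(\mathbf{b},\boldsymbol\beta)\}$ projects onto the feasible set of (CP).*
2. *For every feasible $\mathbf{x}$, $\min\{c(\mathbf{y}):(\mathbf{x},\mathbf{y})\in\mathcal{Q}\}$ is within $\epsilon$ of $\sum_if_i(x_i)$.*
3. *$\kappa(\hat A)=\kappa(A)$, and hence $\bar\chi(\hat A)\le2N\bar\chi(A)$.*

*In particular, a minimizer of $c$ over $\mathcal{Q}$ gives a feasible, $2\epsilon$-optimal solution of (CP).*

PROOF. Apply Theorem 1 to each $f_i$ with accuracy $\epsilon/n$, and write the result in the form (4). Let $\hat A$ be the matrix of the system

$$A\mathbf{x}=\mathbf{b},\qquad\mathbf{a}_ix_i+T_i\mathbf{y}_i=\boldsymbol\beta_i,\quad i=1,\ldots,n,$$

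and let $c$ be the sum of the objectives. Parts 1 and 2 are immediate.

Let $(\mathbf{g},\mathbf{y}_1,\ldots,\mathbf{y}_n)$ be an elementary vector of $\hat A$. If $\mathbf{g}=\mathbf{0}$, it is an elementary vector of a single $T_i$, and its nonzero entries are equal in absolute value.

Suppose $\mathbf{g}\ne\mathbf{0}$. Minimality forces $\mathbf{y}_i=\mathbf{0}$ whenever $g_i=0$. It also forces $\mathbf{g}$ to be elementary for $A$: a nullspace vector $\mathbf{g}'\neq\mathbf{0}$ of smaller support would extend, by the blocks $(g_i'/g_i)\mathbf{y}_i$, to one of smaller support for $\hat A$.

If $g_i\ne0$, then $(g_i,\mathbf{y}_i)$ is elementary for $(\mathbf{a}_i,T_i)$. Otherwise we could replace it by an elementary vector with smaller support and the same first entry. Total unimodularity now shows that every entry of $\mathbf{y}_i$ is $0$ or $\pm g_i$. Thus $\kappa(\hat A)\le\kappa(A)$.

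Conversely, each $T_i$ has full row rank, so every elementary vector of $A$ extends to a nullspace vector of $\hat A$. An extension of minimal support is elementary. This gives equality, and (1) gives the bound on $\bar\chi$. ∎

The equations in (4) are cycle equations, so $\hat A$ need not describe a flow problem even when $A$ does. Passing to conjugate functions repairs this. By a *minimum-cost flow problem* we mean one with linear arc costs, real node supplies, and bounds on the arcs.

**Theorem 3** *Suppose (CP) is a network flow problem with $n$ arcs, each having a cost of type $(s,\omega)$. Each arc can be replaced by a two-terminal network with linear costs and $O(s\log^C(2+ns\omega/\epsilon))$ arcs, so that the following hold. The feasible flows through these networks are exactly the feasible points $\mathbf{x}$ of (CP). Up to a known constant, the least cost of realizing $\mathbf{x}$ is within $\epsilon$ of $\sum_if_i(x_i)$.*

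PROOF. Decompose a cost $f$ as in the proof of Theorem 1, but with $q=320$. Connecting networks in series adds their cost functions. One arc supplies the affine term and the bounds, and two parallel arcs supply a term $(x-c)^+$. It remains to represent each $\bar F$.

By (11), after translating and scaling, $\bar F$ is the extension $\bar\phi$ by tangents of $\phi(u)=u^2+G(u)$ on $[0,1]$. Thus

$$\bar\phi(u)=\max\{uv-\psi(v):0\le v\le v_1\},$$

where $v_1=\phi'(1)$ and $\psi$ is the conjugate of $\phi$.

We claim that $\psi$ has type $(1,3)$. By the Schwarz lemma, $|G''|\le1/10$ for $|u|\le4$. In particular $v_1\le2.1$, and $0\le\psi\le v_1$. For $|v|\le4$ the map $u\mapsto(v-G'(u))/2$ is a contraction of the disk $|u|\le4$. Its fixed point $u(v)$ is holomorphic, and

$$\psi''(v)=1/(2+G''(u(v))).$$

This verifies (2) on $[0,v_1]$.

Approximate $\psi$ by Theorem 1, and write the approximation $\tilde\psi$ in the form (3). Then $\max_v(uv-\tilde\psi(v))$ approximates $\bar\phi(u)$ with the same error, for every $u$. By linear programming duality this maximum is

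$$-w_0+\min\{\mathbf{c}^T\mathbf{y}:\ E\mathbf{y}=u(\mathbf{e}_{s_0}-\mathbf{e}_{t_0})-\mathbf{w},\ \mathbf{y}\ge\mathbf{0}\},$$

where $E$ is the node-arc incidence matrix. Up to the constant, this is the least cost of sending $u$ units from $s_0$ to $t_0$ through a network whose fixed supplies $-\mathbf{w}$ sum to zero. Undoing the translation and scaling changes only supplies and costs.

There are at most $320ns$ parts in all, and each has $\lambda\le12\omega$. Accuracy $\epsilon/(3840ns\omega)$ for each $\psi$ therefore suffices. ∎

## 6 A lower bound for nonlinear constraints

Let $\kappa^*(A)$ be the infimum of $\kappa(AD)$ over positive diagonal matrices $D$, and let $\mathcal{B}$ be the unit disk. The following is Conjecture 1 of [4]. The last step of the proof is the two-cycle bound of [7], which is also used in [4].

**Theorem 4** *Let $0<\epsilon\le1/10$. Suppose the projection $\mathcal{P}$ of $\{\mathbf{x}\ge\mathbf{0}:A\mathbf{x}=\mathbf{b}\}$ onto its first two coordinates satisfies $\mathcal{B}\subseteq\mathcal{P}\subseteq(1+\epsilon)\mathcal{B}$ after a translation. Then $\kappa^*(A)\ge1/(4\sqrt\epsilon)$.*

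PROOF. Let $\mathbf{x},\mathbf{x}'$ project onto the endpoints of an edge of $\mathcal{P}$. Write $\mathbf{x}'-\mathbf{x}$ as a sum of elementary vectors $\mathbf{g}$ that agree with it in sign. Both $\mathbf{x}+\mathbf{g}$ and $\mathbf{x}'-\mathbf{g}$ are feasible, so the projection of each $\mathbf{g}$ is parallel to the edge. At least one of these projections is nonzero.

If the outer normals of two consecutive edges make an angle $\theta$, their common vertex has norm at least $1/\cos(\theta/2)$. Hence $\theta\le\alpha$, where $\tan(\alpha/2)=\sqrt{2\epsilon+\epsilon^2}$. For each coordinate axis there is therefore a normal whose angle with that axis lies in $(0,\alpha]$. We obtain elementary vectors $\mathbf{g},\mathbf{g}'$, with nonzero first two entries, such that

$$|g_1/g_2|\ge\cot\alpha,\qquad|g_2'/g_1'|\ge\cot\alpha.$$

The product of these ratios is unchanged by column scaling. Thus

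$$\kappa^*(A)\ge\cot\alpha\ge\frac{0.79}{2\sqrt{2.1\,\epsilon}}\ge\frac1{4\sqrt\epsilon}.$$

∎

## 7 Remarks

For the costs considered here, a nonlinear objective can be moved entirely into the right-hand side and the linear costs. Theorem 4 shows that this fails for one disk constraint, whatever the number of variables. By Theorem 3, entropic transportation problems and capacitated flows with $p$th-power costs are approximated by single minimum-cost flow problems that are larger only by a polylogarithmic factor.

The dependence on $\epsilon$ is optimal up to the exponent $C$. The value of a linear program with $N$ nonnegative variables has at most $2^N$ linear pieces as a function of $x$, and a piece of length $\lambda$ misses $x^2$ by at least $\lambda^2/8$. So $N\ge\frac12\log_2(1/(8\epsilon))$ is necessary on $[0,1]$. We have not estimated our exponent, which is inherited from [2] and is large.

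These are theorems about representation, and we claim no faster algorithm. They are independent of the recent exact algorithm for separable quadratic programs [6], and of the strongly polynomial algorithms for linear programming reported in [11]. As in Tardos's theorem [12], their point is that the structure of the matrix is kept. We do not know whether the regularity assumption can be replaced by efficient computability of a convex cost.
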